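# Integrated Pricing and Routing with Hard Deadlines in Almost-Linear Time per Origin

Claude

*Autonomous unpublished manuscript*

We study joint pricing and routing on a capacitated directed network in which every shipment has a delivery deadline. Revenues are concave and separable, arc costs are linear, and demand may be split among paths. We give a deterministic algorithm whose solution meets every capacity and every deadline exactly. Its profit falls short of the optimum by at most $\varepsilon$ times the revenue of an optimal solution, plus $2^{-L}$, where $L$ bounds the bit length of the data. With $m$ arcs, $K$ origins and a set $\mathcal J$ of products, the running time is $(Km+|\mathcal J|)^{1+o(1)}(L/\varepsilon)^{O(1)}$. Routes are returned in an implicit form from which they can be sampled. In particular, a $(1-\varepsilon)$-approximate maximum length-bounded $s$–$t$ flow can be computed in time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$ without relaxing the length bound. The earlier running times known to us are at least quadratic in $m$ or grow polynomially with the length bound.

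*Key words*: transportation, pricing, delivery deadlines, length-bounded flow, mirror descent

## 1. Introduction

A freight carrier sells delivery by a promised time. Bumpensanti, Savelsbergh and Wang (n.d.) model a carrier that sets prices and routes the resulting demand through a capacitated network. They motivate the model by service classes such as next-day and two-day delivery, and they choose a path formulation because it can carry restrictions on routes. Their algorithms, however, generate routes by ordinary shortest path computations. With deadlines, that step becomes the NP-hard restricted shortest path problem. This raises the question of how much computation a delivery promise adds.

We show that, at fixed accuracy, it adds almost none. Under the assumptions of Section 3, the problem can be solved in time

$$(Km+|\mathcal J|)^{1+o(1)}(L/\varepsilon)^{O(1)},$$

with all deadlines and capacities met exactly. The loss in profit is at most $\varepsilon$ times the revenue of an optimal solution, plus $2^{-L}$ (Theorem 3). The quantity $Km+|\mathcal J|$ is the size of the arc formulation *without* deadlines when flows are grouped by origin. To our knowledge, the bound is new even for one origin, one destination and zero costs, which is the maximum length-bounded flow problem.

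The difficulty is that a minimum cost flow controls only averages. It may deliver half of the freight very early and the other half late. A time-expanded network controls every path, but it needs one layer per unit of time. Three ideas avoid this expansion.

First, we layer the network by the *charge* a shipment has accumulated, that is, cost plus tolls. Transit times are never rounded. Charges are rounded up or down without bias, so errors cancel along a path and $(L/\varepsilon)^{O(1)}$ layers suffice.

Second, unbiased rounding is a side constraint on a flow. The total size of its terms is governed by the number of layers, however many arcs the paths have. Entropic mirror descent therefore enforces it with few minimum cost flow computations.

Third, we treat paths in decreasing order of the time they have to spare. Suppose tolls have made expensive every path with more than $S$ units to spare. A flow on cheap paths that has nearly $S$ to spare on average must then be almost entirely on time. Its dual supplies the tolls for the next value of $S$.

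Section 2 reviews related work and Section 3 states the problem. Section 4 presents the algorithms and their guarantees. Section 5 gives consequences and limits, and Section 6 concludes. The proofs for Section 4 are in the appendix.

## 2. Literature Review

Without deadlines, multicommodity flow can be approximated using few minimum cost flow computations per commodity (Radzik 1997, Kolmogorov 2026). Chen, Graur and Sidford (2025) obtain time $m^{1+o(1)}K/\varepsilon$ for $K$ commodities in directed graphs. These results rely on the fact that the problem for a single commodity is an ordinary flow problem, which fails under deadlines.

Maximum length-bounded flow is NP-hard even when flow may be split (Baier et al. 2010). Baier (2003) gave an approximation scheme. The method of Garg and Könemann (2007), with the restricted shortest path algorithm of Lorenz and Raz (2001), takes $\tilde O(m^2n)$ time on $n$ nodes for fixed $\varepsilon$. For unit lengths and length bound $h$, Altmanová et al. (2020) obtain $\tilde O(m^2h)$. Haeupler, Hershkowitz and Saranurak (2023) achieve $\tilde O(m\cdot\mathrm{poly}(h,1/\varepsilon))$, and Haeupler et al. (2025a) treat many commodities. These are the closest results to ours. We replace the polynomial in $h$ by a polynomial in $\log h$, at the cost of a factor $m^{o(1)}$. Their algorithms also run in parallel, whereas ours is sequential.

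Another line of work relaxes the deadline by a factor $1+\varepsilon$. Fleischer and Skutella (2007) do so for flows. For a single path, Ashvinkumar, Bernstein and Karczmarz (2025) broke the $mn$ bound under this relaxation, and Ashvinkumar (2026) reached near-linear time.

Several of our ingredients are known. Chen, Song and Sahni (2008) round delays at random in constrained shortest path computations. Hackman and Leachman (1989) split flow between adjacent periods to model fractional lead times. Carr (1998) replaces a fixed horizon by a few random stages. We also use composite mirror descent (Beck and Teboulle 2003, Duchi et al. 2010), Knuth's (1977) form of Dijkstra's algorithm, and multiplicative toll updates of the kind used by Radzik and by Garg and Könemann. The new steps are the enforcement of unbiased rounding on capacitated flows and the sweep that makes the deadlines exact.

## 3. Problem Description

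The network $\mathcal G=(\mathcal N,\mathcal E)$ has $n$ nodes, none isolated, and $m$ arcs. Parallel arcs are allowed. Arc $e$ has a unit cost $c_e\ge0$, a capacity $k_e>0$ and a transit time $\tau_e\ge0$. For a vector $a$ on the arcs, $a(P)$ denotes its sum along a path $P$.

A product $j\in\mathcal J$ has an origin, a different destination, a deadline $h_j\ge 0$ and a largest demand $\bar z_j$. Several products may share an origin and a destination, and $K$ is the number of distinct origins. Let $\mathcal P_j$ be the set of paths from the origin to the destination of $j$ with $\tau(P)\le h_j$. Choosing a price is equivalent to choosing a demand $z_j$, which earns revenue $r_j(z_j)$. The problem is

$$\begin{aligned}
\max_{x\ge0,\,z,\,v}\quad&\sum_{j}r_j(z_j)-\sum_e c_ev_e\\
\text{s.t.}\quad&z_j=\sum_{P\in\mathcal P_j}x_{j,P}\le\bar z_j,&&\forall j\in\mathcal J,\\
&\sum_j\sum_{P\in\mathcal P_j:\,e\in P}x_{j,P}\le v_e\le k_e,&&\forall e\in\mathcal E.
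\end{aligned}\tag{1}$$

We make the following assumptions.

- The numbers $c_e,k_e,\tau_e,h_j,\bar z_j$ and $m+|\mathcal J|$ are integers no larger than $2^L$.
- Each $r_j$ is concave on $[0,\bar z_j]$, with $0\le r_j(z)\le2^Lz$.
- Each $r_j$ can be evaluated at a $b$-bit point, to within $2^{-b}$, in time polynomial in $b+L$.

A list of paths can be much larger than the network. We therefore output $z$ and $v$ explicitly and $x$ *implicitly*. This means that a data structure, given $j$ with $z_j>0$, draws a path $P$ with probability $x_{j,P}/z_j$ in expected time $n(L/\varepsilon)^{O(1)}$.

## 4. Algorithms

We use three deterministic algorithms from the literature, each on a network with $m$ arcs.

- A minimum cost flow with integer capacities and costs of $b$ bits can be found in time $m^{1+o(1)}b^2$ (van den Brand et al. 2023, Theorem 1.1).
- Single-source distances with integer weights of $b$ bits, possibly negative, can be found in time $\tilde O(mb)$ if there is no negative cycle (Haeupler et al. 2025b, Theorem 1.1). Applied to a residual network, this gives optimal dual variables.
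- The directed cycles of a flow can be cancelled in $O(m\log m)$ operations (Sleator and Tarjan 1983).

Enlarging $L$ if necessary, assume $2^{-L}\le\varepsilon<1$. Let $\delta$ be the power of two in $(\varepsilon/32,\varepsilon/16]$. Let $A$ be a large absolute integer constant, and set

$$\sigma=2^{-AL},\qquad N=\frac{L+2}{\delta},\qquad\beta=\frac{\delta}{5N},\qquad H=\frac{AL}{\beta^2},\qquad\hat H=(1+2\beta)H.$$

Then $N$, $H$ and $\hat H$ are integers, and $e^{-\beta^2H}\le\sigma$.

A quantity is *negligible* if it is at most $\sigma(A2^L)^{O(1)}$, with an exponent that does not depend on $A$. We write $X\lesssim Y$ if $X\le Y$ up to a negligible additive term. We fix $A$ so large that all negligible terms below are smaller than both $2^{-L}$ and $\delta/2$. Rounding to a multiple of $\sigma$ is written $\lfloor\cdot\rfloor_\sigma$ or $\lceil\cdot\rceil_\sigma$, and $[x]^+=\max(x,0)$.

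### 4.1. Reduction to Linear Revenues

We first replace each revenue function by linear *pieces*. A piece has a price and a width, and it may be filled to any amount up to its width.

**Lemma 1.** *There is a set $\Gamma$ of $O(AL/\delta)$ prices with the following property. For each $j$, in time $(L/\varepsilon)^{O(1)}$, one can construct pieces with distinct prices in $\Gamma$ and total width at most $\bar z_j$ such that:*

*(a) every filling of total amount $z$ earns at most $r_j(z)$;*

*(b) for every $z\in[0,\bar z_j]$, some filling of total amount at most $z$ earns $\gtrsim(1-2\delta)r_j(z)$.*

*All prices and widths are multiples of $\sigma\delta$ in $(0,2^L]$.*

Let $h=\max_jh_j$. For each origin $o$ and each price $\pi\in\Gamma$, create a *commodity* $g$ with price $\pi_g=\pi$ and a new sink $t_g$. For each product $j$ with origin $o$ that has a piece of price $\pi$, add an arc from the destination of $j$ to $t_g$. This arc has cost zero, transit time $h-h_j$, and capacity equal to the width of the piece. The network of $g$ consists of $\mathcal G$ and these arcs.

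A path from $o$ to $t_g$ is *on time* if $\tau(P)\le h$. We obtain the linear problem

$$\max_{x\ge0}\ \sum_g\ \sum_{P\text{ on time for }g}(\pi_g-c(P))\,x_P\qquad\text{s.t.}\quad\sum_{P\ni e}x_P\le k_e\quad\text{for all arcs }e.\tag{2}$$

A *routing* of a commodity is an implicit flow on its on-time paths. It comes with the explicit amount sent through each arc into the sink, and with an explicit vector $v$ of upper bounds on its arc loads. Its total amount is denoted by $Z$. A routing need not respect the capacities, and routings can be added and scaled.

### 4.2. The Clock Network

Fix a commodity with origin $o$, sink $t$ and price $\pi$. Put $M=h+1$ and define the *slack* of a path by $s(P)=M-\tau(P)$. A path is on time exactly when its slack is positive.

Suppose we are given arc charges $a\ge0$, a threshold $C\in(0,2^L]$ and an integer $S\in[1,M]$ such that

$$s(P)\le S\quad\text{for every $o$–$t$ path with }a(P)\le(1+5\beta)C.\tag{3}$$

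The same then holds for walks, because deleting cycles cannot raise the charge or lower the slack.

We measure charges in ticks of size $C/H$. Write $Ha_e/C=\ell_e+p_e$, with $\ell_e$ an integer and $p_e\in[0,1)$. The *clock network* has a state $(u,i)$ for each node $u$ and each $i\in\{0,\dots,\hat H\}$. For each arc $e=(u,w)$ and each $i$ with $i+\ell_e\le\hat H$, the *move* $\alpha=(e,i)$ consists of two copies of $e$:

- a *short* copy from $(u,i)$ to $(w,i+\ell_e)$;
- a *long* copy from $(u,i)$ to $(w,i+\ell_e+1)$.

Each copy has capacity $k_e$. A long copy that would pass $\hat H$ is absent, and its flow is taken to be zero.

A *clock flow* $f$ is a nonnegative flow from $(o,0)$ to the states $(t,i)$. Its value is $|f|$, and it is *feasible* if it respects the capacity of each copy. Let $f^s_\alpha$ and $f^l_\alpha$ be the flows on the two copies, and let $f_\alpha=f^s_\alpha+f^l_\alpha$. The *bias* of a move is

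$$b_\alpha=p_ef^s_\alpha-(1-p_e)f^l_\alpha=p_ef_\alpha-f^l_\alpha.$$

Let $\xi(f)$ be the vector of all the numbers $p_ef^s_\alpha$ and $(1-p_e)f^l_\alpha$.

We will make the total bias small, but not zero. A small amount of flow may then follow expensive paths whose slack is far above $S$, and this would distort the average slack. To prevent that, we measure time relative to labels.

Set $U(u,i)=M$ for $i>\hat H$, and $U(t,i)=0$ for $i\le\hat H$. At all other states let

$$U(u,i)=\min\Big\{U(u,i+1),\ \min_{e=(u,w)}\big\lfloor\tau_e+(1-p_e)U(w,i+\ell_e)+p_eU(w,i+\ell_e+1)\big\rfloor_\sigma\Big\}.\tag{4}$$

We use the solution of (4) computed in Lemma 6 of Appendix C. Write $U_0=U(o,0)$. For any $\alpha=(e,i)$ with $e=(u,w)$ and $i\le\hat H$, both

$$D_\alpha=U(w,i+\ell_e+1)-U(w,i+\ell_e)\quad\text{and}\quad\rho_\alpha=\tau_e+U(w,i+\ell_e)+p_eD_\alpha-U(u,i)$$

are nonnegative. Define

$$V(f)=(M-U_0)|f|-\sum_\alpha\rho_\alpha f_\alpha-\sum_\alpha\Big(S\,[b_\alpha]^++\min(D_\alpha,S)\,[-b_\alpha]^+\Big).\tag{5}$$

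When all biases vanish, $V(f)$ is the total slack of $f$. The next two lemmas pass between paths and clock flows.

**Lemma 2.** *For every $o$–$t$ path $P$ with $a(P)\le C$, there is a clock flow $f^P$ with*

$$|f^P|\le1,\qquad\|\xi(f^P)\|_1\le2H,\qquad V(f^P)\gtrsim s(P).$$

*It sends at most one unit in total over the copies of each arc of $P$, and nothing elsewhere.*

**Lemma 3.** *Assume (3), and let $f$ be a feasible clock flow. Then $V(f)\lesssim S|f|$. If also $V(f)\gtrsim(1-3\delta)S|f|$, one can compute a routing with*

$$Z\gtrsim(1-6\delta)|f|,\qquad a\cdot v\lesssim(1+3\beta)C|f|,\qquad v\le2(\hat H+1)k.$$

*The number of operations is near-linear in the size of the clock network.*

### 4.3. Mirror Descent with Minimum Cost Flows

We minimize the convex function $F(f)=(1-3\delta)|f|-V(f)/S$. It has the form

$$F(f)=F_0(f)+\max_{\theta\in\Theta}\theta\cdot\xi(f),$$

where $F_0$ is linear. The set $\Theta$ consists of the vectors whose short and long entries for each move are $\theta_\alpha$ and $-\theta_\alpha$, with $-\min(D_\alpha/S,1)\le\theta_\alpha\le1$.

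**Lemma 4.** *Let $\eta=\delta/(44H)$. One can compute a feasible clock flow $f$ and multipliers $\mu\ge0$ on the copies such that*

$$F(f)+k\cdot\mu\lesssim0\qquad\text{and}\qquad F(f')+\mu\cdot f'+11\eta\|\xi(f')\|_1\ge0$$

*for every clock flow $f'$, feasible or not. Here $k\cdot\mu$ is summed over all copies. The computation solves $O(AL/\eta^2)$ minimum cost flow problems, each with $O(AL/\eta^2)$ parallel arcs per copy.*

### 4.4. Slack Sweep Algorithm

Algorithm 1 lowers $S$ geometrically. Each stage routes on-time flow and raises the charges so that (3) holds in the next stage.

**Algorithm 1** The Slack Sweep Algorithm.

> **Input:** a commodity with price $\pi$, and charges $a^0\ge0$.
>
> **Initialize:** $a\leftarrow a^0$, $S\leftarrow M$, $C_0\leftarrow(1-8\delta)\pi$.
>
> **For** $\nu=1,2,\dots$, **while** $S\ge1$:
>
> 1. Build the clock network and labels for $a$ and $C=C_\nu:=(1-\nu\delta/N)C_0$.
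> 2. Compute $f$ and $\mu$ by Lemma 4, and a routing from $f$ by Lemma 3.
> 3. For each arc $e$, set $\chi_e\leftarrow\min\{1,\lceil\delta^{-1}\sum_{\text{copies of }e}\mu\rceil_\sigma\}$.
> 4. Set $a\leftarrow a+C_0\chi$ and $S\leftarrow\lceil(1-\delta)S\rceil-1$.
>
> **Output:** $3/\delta$ times the sum of the routings, and the surcharge $y'=a-a^0$.

**Theorem 1.** *Let $\kappa=6N(\hat H+1)/\delta$. Algorithm 1 stops within $N$ stages. Its output satisfies*

$$v\le\kappa k,\qquad\pi Z-a^0\cdot v\gtrsim k\cdot y',$$

*and $(a^0+y')(P)\ge(1-9\delta)\pi$ for every on-time path $P$.*

### 4.5. Primal-Dual Algorithm

Algorithm 2 uses tolls to remove the overload $\kappa$ and to share capacity among commodities. Let $\lambda=\delta/\kappa$, and let the integer $R$ be a sufficiently large constant multiple of $AL/(\lambda\delta)$.

**Algorithm 2** The Primal-Dual Algorithm with Deadlines.

> **Initialize:** $y_e\leftarrow\sigma$ on all arcs, including the arcs into sinks.
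>
> **For** rounds $1,\dots,R$:
>
> 1. For each commodity $g$ in turn, run Algorithm 1 with $a^0=c+y$. Obtain a routing with load bounds $v^g$, and a surcharge $y'^g$. Set $y_e\leftarrow\lceil y_e(1+\lambda v^g_e/k_e)\rceil_\sigma$ on the arcs of $g$.
> 2. Record the vector $y+\sum_gy'^g$.
> 3. Set $y\leftarrow\lceil(1-\lambda)y\rceil_\sigma$.
>
> **Output:** the sum of all routings divided by $(1+5\delta)R$, and the average $\hat y$ of the recorded vectors.

**Theorem 2.** *The output of Algorithm 2 has load bounds $v\le k$ and satisfies*

$$\sum_g\pi_gZ_g-c\cdot v\ \gtrsim\ \frac{k\cdot\hat y}{1+5\delta}.$$

*Moreover, $(c+\hat y)(P)\ge(1-9\delta)\pi_g$ for every commodity $g$ and every on-time path $P$ of $g$.*

The amounts sent through the sink arcs fill the pieces of Lemma 1. This defines the demands and gives the main result.

**Theorem 3.** *Under the assumptions of Section 3, for every $\varepsilon\in(0,1)$, a deterministic algorithm computes a feasible solution $(x,z,v)$ of (1), with $x$ implicit, such that*

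$$\sum_jr_j(z_j)-c\cdot v\ \ge\ (1-\varepsilon)\sum_jr_j(z^*_j)-c\cdot v^*-2^{-L}$$

*for every feasible $(x^*,z^*,v^*)$. It runs in time $(Km+|\mathcal J|)^{1+o(1)}(L/\varepsilon)^{O(1)}$.*

Appendix B proves the three theorems.

## 5. Consequences and Limits

### 5.1. Length-Bounded Flows

**Corollary 1.** *Consider a directed graph with $m\le2^L$ arcs, and with nonnegative integer capacities, lengths and length bound $h$, all at most $2^L$. An implicit $s$–$t$ flow on paths of length at most $h$, with value at least $1-\varepsilon$ times the maximum, can be computed deterministically in time $m^{1+o(1)}(L/\varepsilon)^{O(1)}$.*

*Proof.* Delete arcs of capacity zero. Take zero costs and one product with $r(z)=z$ on $[0,\sum_ek_e]$. Apply Theorem 3 with accuracy $\varepsilon/2$, enlarging $L$ so that $\sum_e k_e\le 2^L$ and $2^{-L}\le\varepsilon/2$. The maximum is zero or at least one, so the additive term is absorbed. ∎

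The same argument applies to the maximum total flow of many pairs, each with its own length bound. The running time is then that of Theorem 3.

### 5.2. Accuracy of the Demands

**Corollary 2.** *Suppose in addition that every $r_j$ is $\mu_0$-strongly concave, and let $z^*$ be the optimal demand vector. The demands of Theorem 3 satisfy*

$$\|z-z^*\|_2^2\le\frac2{\mu_0}\Big(\varepsilon\sum_jr_j(z_j^*)+2^{-L}\Big).$$

*Proof.* The feasible set is convex, so the profit of any feasible solution is at least $\frac{\mu_0}2\|z-z^*\|_2^2$ below the optimum. Now apply Theorem 3. ∎

### 5.3. The Form of the Error

Unless P = NP, the error in Theorem 3 cannot be made relative to the optimal *profit*, and the running time cannot be made polynomial in $\log(1/\varepsilon)$.

To see this, take unit capacities and one product with $r(z)=(B+1)z$ on $[0,1]$. The optimal profit is at least one if some on-time path costs at most $B$, and it is zero otherwise. Deciding which case holds is the restricted shortest path problem, which is NP-complete (Garey and Johnson 1979, problem ND30). Either improvement would decide it.

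## 6. Final Remarks

At fixed accuracy relative to revenue, pricing and routing with hard deadlines reduces to polynomially many (in $L$) ordinary minimum cost flow computations per origin. No deadline is relaxed, and the size of the deadlines enters only through their bit length.

The result is about complexity. The polynomial in $L/\varepsilon$ has high degree, and we have not implemented the method. Lowering that degree is the first step toward practical use. Our capacities are also static, as in the original model. It would be useful to know whether similar bounds hold when capacity is attached to scheduled departures.

## Appendix

### A. Linear Pieces

**Proof of Lemma 1.** Let $\Gamma$ consist of the numbers in $[\sigma,2^L]$ of the form $i2^b$, with $i$ and $b$ integers and $1/\delta\le i<2/\delta$. These are multiples of $\sigma\delta$, and consecutive ones have ratio at most $1+\delta$.

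At each point of $\Gamma\cap[0,\bar z_j]$, compute a lower estimate of $r_j$ with error at most $\sigma$. Take the upper concave envelope of these values and the point $(0,0)$. It lies below $r_j$, so its slopes are at most $2^L$. Discard the segments with slope below $\sigma$. Round the other slopes down to $\Gamma$, and merge segments of equal slope. These are the pieces.

A filling of amount $z$ earns at most the value of the envelope at $z$, which proves (a).

For (b), if $z<\sigma$ then $r_j(z)$ is negligible. Otherwise round $z$ down to $z'\in\Gamma$. Concavity gives $r_j(z')\ge(z'/z)r_j(z)\ge(1-\delta)r_j(z)$. Fill the pieces in order of decreasing price, up to a total of at most $z'$. The estimates lose at most $\sigma$, the discarded segments lose at most $\sigma2^L$, and rounding the slopes loses at most a fraction $\delta$. ∎

### B. Proofs of Theorems

#### B.1. Proof of Theorem 1

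Each stage multiplies $S$ by less than $1-\delta$, and $M\le2^{L+1}$. Hence $S=0$ after at most $N$ stages.

We claim that before stage $\nu$, every $o$–$t$ path with $a(P)\le C_{\nu-1}$ has slack at most $S$. This is trivial for $\nu=1$. The claim implies (3), because

$$(1+5\beta)C_\nu\le C_\nu+\delta C_0/N=C_{\nu-1}.$$

Consider stage $\nu$. Lemma 4 gives $F(f)\lesssim0$, so Lemma 3 supplies a routing. Lemma 3 also gives $-F(f)\lesssim3\delta|f|$. Therefore $k\cdot\mu\lesssim3\delta|f|$, and

$$k\cdot\chi\lesssim3|f|.\tag{6}$$

Now let $P$ be a path with $a(P)\le C_\nu$ and $s(P)\ge(1-\delta)S$. By Lemma 2,

$$F(f^P)\lesssim(1-3\delta)-(1-\delta)=-2\delta,\qquad11\eta\|\xi(f^P)\|_1\le\delta/2.$$

The second inequality of Lemma 4 then yields $\mu\cdot f^P\ge\delta$. The flow $f^P$ uses only copies of arcs of $P$, with at most one unit on each, so $\chi(P)\ge1$. After Step 4, the charge of $P$ is at least $C_0>C_\nu$. Thus every path whose new charge is at most $C_\nu$ has slack below $(1-\delta)S$. Slacks are integers, so the claim holds for $\nu+1$.

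At the end $S=0$, so every on-time path has charge above $(1-\delta)C_0\ge(1-9\delta)\pi$.

Let $W$ be the sum of $|f|$ over the stages. By (6), $k\cdot y'\lesssim3\pi W$. We have $a\ge a^0$ throughout and $3\beta\le\delta$. So by Lemma 3, the sum of the routings, before scaling, satisfies

$$\pi Z-a^0\cdot v\gtrsim\big[(1-6\delta)-(1+\delta)(1-8\delta)\big]\pi W\ge\delta\pi W,\qquad v\le2N(\hat H+1)k.$$

Multiplying by $3/\delta$ completes the proof. ∎

#### B.2. Proof of Theorem 2

Tolls only increase during Step 1. By Theorem 1, each recorded vector therefore satisfies the stated path inequalities, and so does $\hat y$.

Fix a round $i$. Let $Y_{i-1}$, $Y_i'$ and $Y_i$ be the values of $k\cdot y$ at its start, after Step 1 and after Step 3. Let $\hat y^i$ be its recorded vector, and let $\Pi_i=\sum_g(\pi_gZ^g-c\cdot v^g)$ be the profit of its routings. If $y^g$ is the toll vector seen by commodity $g$, the updates give

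$$\sum_gy^g\cdot v^g\gtrsim\frac{Y_i'-Y_{i-1}}\lambda,\qquad(1-\lambda)Y_i'\gtrsim Y_i.$$

Summing Theorem 1 over the commodities,

$$\Pi_i\gtrsim\sum_gy^g\cdot v^g+\sum_gk\cdot y'^g\gtrsim\frac{Y_i'-Y_{i-1}}\lambda+k\cdot\hat y^i-Y_i'\gtrsim k\cdot\hat y^i+\frac{Y_i-Y_{i-1}}\lambda.\tag{7}$$

Since $Y_0$ is negligible and $Y_R\ge0$, averaging (7) gives $R^{-1}\sum_i\Pi_i\gtrsim k\cdot\hat y$. This is the profit bound.

It remains to check the capacities. Because $v^g\le\kappa k$, we have $\Pi_i\le(A2^L)^{O(1)}$. By (7), a bound of the same form holds for every $Y_i$ and $Y_i'$. As $k_e\ge\sigma\delta$, all tolls are at most $2^{O(AL)}$.

Let $\bar v_e$ be the total load bound on $e$ divided by $R$. For $0\le x\le\delta$ we have $\ln(1+x)\ge x/(1+\delta)$, and also $\ln(1-\lambda)\ge-(1+2\delta)\lambda$. Tolls are always rounded up, so the final toll satisfies

$$O(AL)\ge\ln\frac{y_e}\sigma\ge\lambda R\Big(\frac{\bar v_e}{(1+\delta)k_e}-(1+2\delta)\Big).$$

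The choice of $R$ gives $\bar v_e\le(1+\delta)(1+3\delta)k_e\le(1+5\delta)k_e$. ∎

#### B.3. Proof of Theorem 3

By Theorem 2, the output respects all capacities, including the widths of the pieces. An on-time path that ends with a piece of $j$ becomes a member of $\mathcal P_j$ when its last arc is removed. So the output is feasible for (1). By Lemma 1(a), its profit in (1) is at least $\sum_g\pi_gZ_g-c\cdot v$.

Let $(x^*,z^*,v^*)$ be feasible. For each $j$, take the filling of Lemma 1(b), scale down the path flow of $j$ to its total, and distribute that flow among the pieces. This gives a feasible solution $x'$ of (2) with cost at most $c\cdot v^*$ and revenue $Q\gtrsim(1-2\delta)\sum_jr_j(z_j^*)$. The path inequalities of Theorem 2 give

$$k\cdot\hat y\ge\sum_Px'_P\,\hat y(P)\ge(1-9\delta)Q-c\cdot v^*.$$

Our profit is therefore

$$\gtrsim(1-14\delta)Q-c\cdot v^*\gtrsim(1-16\delta)\sum_jr_j(z_j^*)-c\cdot v^*.$$

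Since $16\delta\le\varepsilon$, the guarantee follows.

For the running time, the networks of all commodities together have at most $|\Gamma|(Km+|\mathcal J|)$ arcs. Each commodity goes through at most $RN$ stages. Each stage solves $(L/\varepsilon)^{O(1)}$ flow problems, each larger than the commodity's network by a factor $(L/\varepsilon)^{O(1)}$. The remaining work in a stage is near-linear in the size of these problems.

The tolls and the vectors $\chi$ are multiples of $\sigma$, and they are at most $2^{O(AL)}$ by Appendix B.2. Hence the data of each flow problem have a common denominator and scale to integers of $O(AL)$ bits. The stated bound follows.

To sample a path for $j$, choose a piece, a round and a stage in proportion to the amount delivered. Then use the sampler in the proof of Lemma 3. ∎

### C. Lemmas

Throughout this appendix, $a$, $C$ and $S$ are fixed as in Section 4.2.

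A *fair walk* is a random walk that starts at $(o,0)$ and takes a bounded number of steps. At each step it chooses one of two actions, possibly at random and depending on its past:

- It waits, which advances the clock by one.
- It traverses an arc $e$ leaving its node. The clock advances by $\ell_e+1$ with conditional probability at least $p_e$, and by $\ell_e$ otherwise.

The walk ends when the clock exceeds $\hat H$, in which case it *overflows*. Otherwise it ends on reaching $t$, in which case it *arrives*. Let $X$ be its transit time plus the label of its final state. Then $M-X$ is the slack of the walk if it arrives, and $M-X\le0$ if it overflows. In all cases $M-X\le M$.

**Lemma 5.** *Under (3), every fair walk has $\Pr(M-X>S)\le\sigma$.*

*Proof.* Let $\gamma=1-e^{-\beta}$, so that $\beta/(1+\beta)\le\gamma\le\beta$. Let $G$ be the true charge accumulated so far, in ticks, and let $I$ be the clock. Traversing $e$ multiplies $\exp(\gamma G-\beta I)$ in expectation by at most

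$$e^{(\gamma-\beta)\ell_e}\,e^{\gamma p_e}(1-\gamma p_e)\le1.$$

Waiting decreases it. It is thus a supermartingale with initial value one.

If $M-X>S$, the walk arrives, and (3) gives $G>(1+5\beta)H$ while $I\le(1+2\beta)H$. Since $1+5\beta\ge(1+\beta)(1+3\beta)$, we get $\gamma G-\beta I>\beta^2H$. By Markov's inequality, this has probability at most $e^{-\beta^2H}\le\sigma$. ∎

**Lemma 6.** *A solution of (4) with values in $[0,M]$ can be computed in a number of operations near-linear in $\hat H$ times the size of the commodity's network. It comes with a greedy rule for taking fair steps. From any state, this rule ends the walk within $(n+1)(\hat H+1)$ steps. Each of its steps raises the expectation of transit time plus label by at most $\sigma$.*

*Proof.* Process $i=\hat H,\dots,0$. Give $t$ the label zero. Give every other node $u$ a tentative label equal to the minimum of $U(u,i+1)$ and the terms of (4) with $\ell_e\ge1$. Repeatedly fix the unfixed node $w$ with the smallest label. Then use the arcs into $w$ with $\ell_e=0$ to update their unfixed tails.

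Labels are multiples of $\sigma$, and $U(w,i)\le U(w,i+1)$. So every term offered by $w$ is at least $U(w,i)$. Nodes are therefore fixed in nondecreasing order of label, and $w$ cannot improve a node fixed before it. This proves (4).

The greedy rule takes the action that set the label, and it uses the long outcome with probability exactly $p_e$. Each step advances the clock or moves to a node fixed earlier in the same layer, which bounds the number of steps. The expected increase is the rounding error in (4). ∎

**Proof of Lemma 2.** Follow $P$, taking the long outcome on each arc independently with probability $p_e$. If the walk were not stopped at overflow, its final clock $I$ would satisfy

$$\mathbb E\,e^{\beta I}\le\exp\Big((e^\beta-1)\sum_{e\in P}(\ell_e+p_e)\Big)\le e^{(\beta+\beta^2)H}.$$

So it overflows with probability at most $e^{(\beta+\beta^2)H-\beta\hat H}=e^{-\beta^2H}\le\sigma$.

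On each copy, let $f^P$ be the probability that the walk uses that copy and arrives. This is a clock flow with $1-\sigma\le|f^P|\le1$, and it has the stated support. Also $\|\xi(f^P)\|_1\le\sum_{e\in P}2p_e(1-p_e)\le2H$.

If overflowing outcomes were counted too, every move would have zero bias. The path has at most $n$ arcs, so $\sum_\alpha|b_\alpha|\le n\sigma$.

A step $\alpha$ raises the expectation of transit time plus label by exactly $\rho_\alpha\ge0$. Hence

$$\sum_\alpha\rho_\alpha f^P_\alpha\le\mathbb EX-U_0\le\tau(P)+\sigma M-U_0.$$

Substituting in (5) gives $V(f^P)\gtrsim M-\tau(P)=s(P)$. ∎

**Proof of Lemma 3.** The greedy walk from $(o,0)$ has $\mathbb EX\lesssim U_0$. Lemma 5 then gives

$$M-U_0\lesssim S.\tag{8}$$

The terms subtracted in (5) are nonnegative, so $V(f)\lesssim S|f|$. Now assume $V(f)\gtrsim(1-3\delta)S|f|$. If $|f|=0$, return the empty routing.

*Removing cycles.* A cycle of the clock network consists of short copies with $\ell_e=0$ in a single layer. Cancelling an amount $\phi$ on it lowers $\sum\rho_\alpha f_\alpha$ by $\phi\sum(\tau_e+p_eD_\alpha)$, because the labels telescope. It raises the last sum in (5) by at most $\phi\sum p_eD_\alpha$. So $V$ does not decrease, and we may assume that $f$ is acyclic.

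*Loads.* Let $v_e$ be the total flow on the copies of $e$. Then $v\le2(\hat H+1)k$. From (5), (8) and $V(f)\gtrsim0$ we get $\sum_\alpha[b_\alpha]^+\lesssim|f|$. The total clock advance $\sum_\alpha(\ell_ef_\alpha+f^l_\alpha)$ is at most $\hat H|f|$. Hence

$$a\cdot v=\frac CH\sum_\alpha(\ell_ef_\alpha+f^l_\alpha+b_\alpha)\lesssim\frac CH(\hat H+1)|f|\le(1+3\beta)C|f|.$$

*A fair walk that follows $f$.* The walk starts *on plan*. While on plan, it chooses a move $\alpha$ out of its state with probability proportional to $f_\alpha$. Put $p=p_e$ and $q=f^l_\alpha/f_\alpha$, so that $b_\alpha=(p-q)f_\alpha$. The outcome is drawn with the following probabilities.

| Case | Short, on plan | Long, on plan | Short, off plan | Long, off plan |
|---|---|---|---|---|
| 1: $q\le p$ | $1-p$ | $q$ | $0$ | $p-q$ |
| 2: $q>p$ and $D_\alpha\le S$ | $1-q$ | $q$ | $0$ | $0$ |
| 3: $q>p$ and $D_\alpha>S$ | $1-q$ | $p$ | $q-p$ | $0$ |

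Once off plan, the walk follows the greedy rule. The long outcome has probability at least $p$ in each case, and $f$ is acyclic, so this is a fair walk.

The on-plan probability of each copy is at most its share of $f_\alpha$. By induction in topological order, the walk chooses $\alpha$ while on plan with probability at most $f_\alpha/|f|$.

Such a step raises the expectation of transit time plus label by $\rho_\alpha$ in Cases 1 and 3, and by $\rho_\alpha+(q-p)D_\alpha$ in Case 2. Therefore

$$|f|\,\mathbb E(M-X)\gtrsim(M-U_0)|f|-\sum_\alpha\rho_\alpha f_\alpha-\sum_{\text{Case 2}}D_\alpha|b_\alpha|,$$

$$|f|\Pr(\text{the walk goes off plan})\le\sum_{\text{Cases 1, 3}}|b_\alpha|.$$

For a path $P$ of the clock network, let $w(P)$ be $|f|$ times the probability that the walk follows $P$ on plan until it arrives. The weights $w$ load each copy by at most its flow in $f$. By Lemma 5, the off-plan outcomes have $M-X\le S$, except on an event of probability at most $\sigma$. Subtracting their contribution from the first inequality and comparing with (5) gives

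$$\sum_Pw(P)s(P)\gtrsim V(f).\tag{9}$$

*Amounts delivered on time.* For an arc $e$ into $t$, consider the paths that end with a copy of $e$. Let $Q_e$ be the sum of $w(P)s(P)$ over these paths. Let $O_e\le v_e$ be the total weight of those that are on time. Late paths have $s(P)\le0$, and paths with $s(P)>S$ have total weight at most $\sigma|f|$. Thus

$$Q_e\le SO_e+\sigma M|f|.$$

All the $Q_e$ can be computed in one pass in topological order. At each state we keep the on-plan weight that reaches it and the corresponding sum of weight times transit time. The transition probabilities out of a state sum to at most one. So rounding these quantities to multiples of $\sigma$ causes a negligible error with a known bound.

We thus obtain multiples $z^\circ_e$ of $\sigma$ with $Q_e/S\lesssim z^\circ_e\le O_e$. Set $z_e=[2z^\circ_e-v_e]^+$, which is at most $O_e$. Scale the weights of the on-time paths ending with $e$ down to a total of $z_e$. Project these paths to the original network and delete their cycles. The result is a routing with load bounds $v$. The loads $v_e$ on the arcs into $t$ sum to $|f|$, so (9) gives

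$$Z\ge2\sum_ez_e^\circ-|f|\gtrsim\frac{2V(f)}S-|f|\gtrsim(1-6\delta)|f|.$$

*Sampling.* Suppose $z_e>0$. Choose a copy of $e$ in proportion to its flow. Walk backward to $(o,0)$, choosing each entering copy in proportion to its flow. This draws $P$ from the proportional path decomposition of $f$, conditioned on its last arc.

Reject $P$ if it is late. Otherwise accept it with probability equal to the product, over its copies, of the on-plan probability divided by the copy's share of $f_\alpha$. Accepted paths are distributed in proportion to $w$. The acceptance probability is $O_e/v_e$, which exceeds $1/2$ because $z_e>0$. Each trial takes at most $(n+1)(\hat H+1)$ steps. ∎

**Proof of Lemma 4.** Write $\zeta(f)=\xi(f)+\sigma\mathbf 1$. The entries of any $\theta\in\Theta$ sum to zero, so $\theta\cdot\zeta=\theta\cdot\xi$. For positive vectors let

$$\mathrm{KL}(\zeta',\zeta)=\sum_i\big(\zeta_i'\ln(\zeta_i'/\zeta_i)-\zeta_i'+\zeta_i\big).$$

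With $d_i=|\sqrt{\zeta_i'}-\sqrt{\zeta_i}|$, the inequality $\ln x\le x-1$ shows that the $i$th term is at least $d_i^2$. Since $\eta\le1/4$,

$$2|\zeta_i'-\zeta_i|\le4d_i\sqrt{\zeta_i'}+2d_i^2\le d_i^2/\eta+8\eta\zeta_i'.$$

Hence

$$2\|\zeta'-\zeta\|_1\le\mathrm{KL}(\zeta',\zeta)/\eta+8\eta\|\zeta'\|_1.\tag{10}$$

*The iteration.* Start from $f^0=0$. Given $f^i$, let $\zeta^i=\zeta(f^i)$, and let $\theta^i$ maximize $\theta\cdot\zeta^i$ over $\Theta$. Let $f^{i+1}$ minimize

$$F_0(f)+\theta^i\cdot\zeta(f)+9\eta\|\zeta(f)\|_1+\Psi^i(\zeta(f))/\eta$$

over the feasible clock flows. Here $\Psi^i$ is separable, convex and piecewise linear. We require each of its subgradients at $\zeta$ to be within $\eta^2$ of $\ln(\zeta/\zeta^i)$ in every coordinate.

To construct $\Psi^i$, divide the flow range of each copy into $O(AL/\eta^2)$ intervals with dyadic endpoints, such that an interval starting at $x$ has length at most $\frac{\eta^2}2\max(x,\sigma)$. The logarithm varies by at most $\eta^2/2$ on each interval. As slopes with respect to $\zeta$, take nondecreasing dyadic numbers within $\eta^2/2$ of its values at the left endpoints. With one parallel arc per interval and a return arc from the sink, the step is a minimum cost flow problem.

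*Regret.* Let $f^*$ be feasible and $\zeta^*=\zeta(f^*)$. We have the identity

$$\ln(\zeta^{i+1}/\zeta^i)\cdot(\zeta^*-\zeta^{i+1})=\Delta_i-\mathrm{KL}(\zeta^{i+1},\zeta^i),\qquad\Delta_i:=\mathrm{KL}(\zeta^*,\zeta^i)-\mathrm{KL}(\zeta^*,\zeta^{i+1}).$$

The error in the subgradient contributes at most $\eta(\|\zeta^*\|_1+\|\zeta^{i+1}\|_1)$ to the optimality condition for $f^{i+1}$. That condition therefore gives

$$F_0(f^{i+1})+\theta^i\cdot\zeta^{i+1}+8\eta\|\zeta^{i+1}\|_1+\frac{\mathrm{KL}(\zeta^{i+1},\zeta^i)}\eta\le F_0(f^*)+\theta^i\cdot\zeta^*+10\eta\|\zeta^*\|_1+\frac{\Delta_i}\eta.\tag{11}$$

By the choice of $\theta^i$,

$$(\theta^{i+1}-\theta^i)\cdot\zeta^{i+1}\le(\theta^{i+1}-\theta^i)\cdot(\zeta^{i+1}-\zeta^i)\le2\|\zeta^{i+1}-\zeta^i\|_1.$$

Together with (10), this shows that the left side of (11) is at least $F(f^{i+1})$.

The entries of $\zeta^*$ lie in $[\sigma,2^{L+1}]$. So $\mathrm{KL}(\zeta^*,\zeta^0)\le\Lambda\|\zeta^*\|_1$ with $\Lambda=(A+2)L$. Run $T=\Lambda/\eta^2$ iterations. Let $f$ be the iterate with the least value of $F$, and let $\bar\theta\in\Theta$ be the average of $\theta^0,\dots,\theta^{T-1}$. Averaging (11) gives, for every feasible $f^*$,

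$$F(f)\lesssim\bar F(f^*),\qquad\bar F(f^*):=F_0(f^*)+\bar\theta\cdot\xi(f^*)+11\eta\|\xi(f^*)\|_1.$$

*The multipliers.* The function $\bar F$ is linear on clock flows. Minimize it over the feasible clock flows by one more minimum cost flow computation, and let $\mu$ be optimal multipliers of the capacity constraints. By linear programming duality, the minimum equals $-k\cdot\mu$, and $\bar F(f')+\mu\cdot f'\ge0$ for every clock flow $f'$.

The first fact gives $F(f)+k\cdot\mu\lesssim0$. The second gives the other inequality of the lemma, because $F_0(f')+\bar\theta\cdot\xi(f')\le F(f')$. ∎

## References

Altmanová K, Kolman P, Voborník J (2020) On polynomial-time combinatorial algorithms for maximum L-bounded flow. *Journal of Graph Algorithms and Applications* 24(3):303–322.

Ashvinkumar V (2026) A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337.

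Ashvinkumar V, Bernstein A, Karczmarz A (2025) Faster approximation algorithms for restricted shortest paths in directed graphs. *Proceedings of SODA*.

Baier G (2003) *Flows with Path Restrictions*. PhD thesis, TU Berlin.

Baier G, Erlebach T, Hall A, Köhler E, Kolman P, Pangrác O, Schilling H, Skutella M (2010) Length-bounded cuts and flows. *ACM Transactions on Algorithms* 7(1), Article 4.

Beck A, Teboulle M (2003) Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters* 31(3):167–175.

Bumpensanti P, Savelsbergh M, Wang H (n.d.) Integrated pricing and routing on a network. Manuscript, Georgia Institute of Technology.

Carr P (1998) Randomization and the American put. *Review of Financial Studies* 11(3):597–626.

Chen L, Graur A, Sidford A (2025) Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373.

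Chen S, Song M, Sahni S (2008) Two techniques for fast computation of constrained shortest paths. *IEEE/ACM Transactions on Networking* 16(1):105–115.

Duchi J, Shalev-Shwartz S, Singer Y, Tewari A (2010) Composite objective mirror descent. *Proceedings of COLT*.

Fleischer L, Skutella M (2007) Quickest flows over time. *SIAM Journal on Computing* 36(6):1600–1630.

Garey MR, Johnson DS (1979) *Computers and Intractability* (W. H. Freeman).

Garg N, Könemann J (2007) Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing* 37(2):630–652.

Hackman ST, Leachman RC (1989) A general framework for modeling production. *Management Science* 35(4):478–495.

Haeupler B, Hershkowitz DE, Saranurak T (2023) Maximum length-constrained flows and disjoint paths: Distributed, deterministic, and fast. *Proceedings of STOC*.

Haeupler B, Jiang Y, Long Y, Saranurak T, Wang S (2025a) Parallel $(1+\epsilon)$-approximate multi-commodity mincost flow in almost optimal depth and work. arXiv:2510.20456.

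Haeupler B, Jiang Y, Saranurak T (2025b) Deterministic negative-weight shortest paths in nearly linear time via path covers. arXiv:2511.08551.

Knuth DE (1977) A generalization of Dijkstra's algorithm. *Information Processing Letters* 6(1):1–5.

Kolmogorov V (2026) Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920.

Lorenz DH, Raz D (2001) A simple efficient approximation scheme for the restricted shortest path problem. *Operations Research Letters* 28(5):213–219.

Radzik T (1997) Fast deterministic approximation for the multicommodity flow problem. *Mathematical Programming* 78:43–58.

Sleator DD, Tarjan RE (1983) A data structure for dynamic trees. *Journal of Computer and System Sciences* 26(3):362–391.

van den Brand J, Chen L, Kyng R, Liu YP, Peng R, Probst Gutenberg M, Sachdeva S, Sidford A (2023) A deterministic almost-linear time algorithm for minimum-cost flow. *Proceedings of FOCS*. arXiv:2309.16629.
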